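# The Exact Price of Inertia in Distributed Process Migration on Tree Networks

Claude

*Autonomous unpublished manuscript*

*Abstract—* **The distributed reassignment algorithm (DRA) of Tziritas, Xu, Hong and Khan minimizes the communication cost of an application on a tree network without capacity constraints. To suppress useless migrations it uses an inertia factor $\gamma>1$, which its optimality proof does not cover. We prove that on every uncapacitated tree of diameter $D$, the worst ratio between the communication cost at which DRA stops and the optimum is exactly $(\gamma+\gamma^2+\dots+\gamma^D)/D$. No rule using the same local traffic information does better, if it must leave optimal assignments alone under multiplicative noise $\gamma$. For nodes that see the traffic within $r$ hops, we give an algorithm that is best possible in this sense on every tree. We determine its ratio exactly on paths, and its exponential growth rate on the worst trees.**

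## I. INTRODUCTION

The network cost of a cloud application depends on the distances between its communicating processes. Tziritas *et al.* [1] showed that on a tree this cost can be minimized by local decisions. In their algorithm, DRA, a node sends a group of processes to a neighbor whenever the traffic that gets shorter outweighs the traffic that gets longer. When no such group remains, the assignment is optimal.

Measured traffic fluctuates, and a group may then be sent back and forth. DRA therefore migrates only when the gain exceeds $\gamma$ times the loss, where $\gamma>1$ is the *inertia factor*. The analysis in [1] concerns $\gamma=1$, and one might expect inertia to cost a factor of about $\gamma$.

It can cost much more. Take a path $v_0,\dots,v_D$ and a complete binary tree of processes with unit traffic on each edge. Place the processes of depth $i$ on $v_i$, and let the root and each leaf exchange one unit of data with their host. With $\gamma=2$ nothing migrates, and the cost is $2+4+\dots+2^D$. Placing every process on $v_D$ costs $D$.

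We study the following question: *How far from optimal can DRA stop because of inertia, and could another local rule resist the same noise at a lower price?*

The answer is expressed through the quantity

$$R_k(D)=\frac1D\sum_{i=1}^{D}\gamma^{\lceil i/k\rceil}. \qquad \text{Eq. 1}$$

On every uncapacitated tree of diameter $D$, the worst-case ratio of DRA is $R_1(D)$. For diameter 6, this is about 2 when $\gamma=1.2$, and it is 21 when $\gamma=2$.

We also extend DRA to an algorithm $\mathrm{DRA}_r$ that sees the traffic within $r$ hops. Wherever $\mathrm{DRA}_r$ stops, so does every rule that has the same information and never lets noise $\gamma$ disturb an optimal assignment. Its ratio is exactly $R_{2r+1}(D)$ on a path. On the worst trees of diameter $D$ it lies between $\gamma^{\kappa D-1}/D$ and $\gamma^{\kappa D+2}$, where

$$\kappa=\frac12\left(\frac1{r+1}+\frac1{2r+1}\right). \qquad \text{Eq. 2}$$

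Section II reviews earlier work, and Section III fixes the model. Section IV presents the algorithms, Section V analyzes them, and Section VI concludes.

## II. RELATED WORK

Stone [3] used minimum cuts to assign processes to two processors. On paths and trees the problem is known as multifacility location, and was solved by Picard and Ratliff [4] and by Kolen [5]. Kolmogorov [6] and Hirai [7] derive global optimality from local optimality for wider classes of discrete convex functions on trees. These results, like those of [1], concern exact local optima. The inertia factor comes from the virtual machine migration system of Sonnek *et al.* [2]. We know of no earlier analysis of its effect on DRA's guarantee.

Relaxed stopping conditions have been studied elsewhere. Orlin *et al.* [8] ignore improvements that are small relative to the total cost, and Christodoulou *et al.* [9] bound the cost of approximate equilibria in congestion games. The inertia test instead compares the gain of a move with the loss of that same move.

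We borrow several general techniques. Summing the inequalities of moves directed toward an optimum is the usual way to bound a locality gap [10]. Asking which perturbed costs make a solution optimal is inverse optimization [11]. Our rounding step resembles those for $k$-submodular relaxations [12], and indistinguishable views are a standard tool for distributed lower bounds [13].

The present work adds:

- The exact price of inertia on every uncapacitated tree.
- A proof that the inertia test stops precisely when each local view is consistent with an optimal assignment observed under noise.
- A best possible noise-tolerant rule for every viewing radius, with its exact price on paths and its growth rate on the worst trees.

## III. SYSTEM MODEL AND PROBLEM FORMULATION

### A. System Model

We use the model of [1] without capacity constraints. The network is a tree of diameter $D\ge1$. The hop distance between nodes $x$ and $y$ is $h(x,y)$, and the *ball* $B(c,r)$ is the set of nodes within distance $r$ of $c$. Links are taken with a direction. A node is *ahead of* the link $a=(s,d)$ if it is closer to $d$ than to $s$, and *behind* it otherwise.

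An application consists of *real* processes, which can migrate, and one *virtual* process fixed at each node. Each unordered pair $e=\{p_i,p_j\}$ exchanges a volume $w_e\ge0$ of data. An assignment $F$ places $p_i$ on node $F_i$. Execution cost does not depend on $F$, so we consider only

$$comm_w(F)=\sum_{e=\{p_i,p_j\}}w_e\,h(F_i,F_j).$$

### B. Problem Formulation

Fix $\gamma\ge1$ and an integer $r\ge0$.

*Nominal traffic*: Volumes $w^\circ$ are *nominal* for the measured volumes $w$ if every pair $e$ satisfies

$$w^\circ_e\le w_e\le\gamma w^\circ_e. \qquad \text{Eq. 3}$$

Up to scaling, this allows an error factor of $\sqrt\gamma$ in either direction.

*Local rule*: The *view* of node $c$ consists of the network, the current assignment, and the volumes of the pairs with at least one process hosted in $B(c,r)$. Under an *$r$-local rule*, each node decides in every monitoring window whether to start a reassignment, which may be of any kind. The decision uses only the node's present and past views and random bits. DRA is 0-local.

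*Stability*: An assignment $F$ is *stable* under $w$ if the rule, started at $F$ with constant volumes $w$, almost surely never starts a reassignment.

*Tolerance*: A rule is *$\gamma$-tolerant* if $F$ is stable under $w$ whenever $F$ is optimal for some nominal traffic. Thus noise alone never dislodges an optimal assignment.

*Price*: The *price* of a rule on a given tree is the least $\rho$ such that $comm_w(F)\le\rho\cdot\min_{F^*}comm_w(F^*)$ for every application and every stable $F$.

The problem is: *find the price of DRA with inertia $\gamma$, and the least price of any $r$-local $\gamma$-tolerant rule.*

## IV. DISTRIBUTED REASSIGNMENT WITH INERTIA

### A. Super-process Migration Mechanism

A *super-process* is a nonempty set $G$ of real processes on one node $s$. Consider sending it to a neighbor $d$. Its *positive load* $PL$ is the volume between $G$ and the processes ahead of $(s,d)$. Its *negative load* $NL$ is the volume between $G$ and all other processes outside $G$. The migration is *beneficial* if $PL>\gamma NL$.

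We take DRA with inertia to migrate whenever a beneficial super-process exists. The min-cut graph of [1] finds one once the weights created in its Steps 1 and 3 are multiplied by $\gamma$.

### B. Neighborhood Migration Mechanism

In $\mathrm{DRA}_r$, node $c$ considers the set $X$ of real processes hosted in $B(c,r)$. A *plan* tells each of them either to stay or to cross one link.

We encode the instruction to $p_i$ as a vector $u_i$ indexed by the links leaving $F_i$. It is a unit vector if $p_i$ moves and zero otherwise. In particular, $u_i=0$ for $p_i\notin X$. Define

$$\ell_a(u_i)=2u_{ia}-\sum_{a'}u_{ia'}.$$

For $e=\{p_i,p_j\}$ put

$$\Delta_e(u)=\begin{cases}-\ell_a(u_i)-\ell_b(u_j)&\text{if }F_i\ne F_j,\\ \|u_i-u_j\|_1&\text{if }F_i=F_j,\end{cases} \qquad \text{Eq. 4}$$

where $a$ is the first link from $F_i$ toward $F_j$, and $b$ is the first link from $F_j$ toward $F_i$. This is the change in the distance between the two processes, unless they swap across a link.

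Let $\pi(t)=\max(t,\gamma t)$ and

$$\Pi(u)=\sum_e w_e\,\pi(\Delta_e(u)). \qquad \text{Eq. 5}$$

A plan is *beneficial* if $\Pi(u)<0$. For a super-process migration, $\Pi=\gamma NL-PL$. An assignment is stable for $\mathrm{DRA}_r$ when no node has a beneficial plan.

If $r=0$, a plan splits into at most one super-process per link, and $\Pi$ is the sum of their values. Hence $\mathrm{DRA}_0$ and DRA have the same stable assignments.

### C. Finding and Executing a Plan

Eq. 4 and Eq. 5 also make sense for *fractional plans*, in which the vectors $u_i$ with $p_i\in X$ have arbitrary entries in $[0,1]$.

**Lemma 1.** *If a fractional plan $u$ has $\Pi(u)<0$, then a beneficial plan exists.*

**Proof.** For distinct links $a,b$ we have $\ell_a(u_i)+\ell_b(u_i)\le0$. Hence the vector $v_i$ with entries $v_{ia}=\max(0,\ell_a(u_i))$ has at most one nonzero entry.

We first show that $\Delta_e(v)\le\Delta_e(u)$. For processes on different nodes it suffices to check $\ell_a(v_i)\ge\ell_a(u_i)$. This is an equality if $v_{ia}>0$, and it is immediate if $v_i=0$. If $v_{ib}>0$ with $b\ne a$, then $\ell_a(v_i)=-\ell_b(u_i)\ge\ell_a(u_i)$.

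For co-located processes, note that $\ell_a$ has coefficients $\pm1$, so $|\ell_a(u_i)-\ell_a(u_j)|\le\|u_i-u_j\|_1$. This settles the case where $v_i$ and $v_j$ both vanish outside one link $a$. If they are nonzero on distinct links $a$ and $b$, then

$$\|v_i-v_j\|_1=\ell_a(u_i)+\ell_b(u_j)\le\ell_a(u_i)-\ell_a(u_j)\le\|u_i-u_j\|_1.$$

Since $\pi$ is increasing, $\Pi(v)<0$.

For $\theta>0$, let $u^\theta$ be the plan that sends $p_i$ across $a$ when $v_{ia}>\theta$. By Eq. 4, $\Delta_e(u^\theta)$ integrates over $\theta$ to $\Delta_e(v)$. It also never takes both signs. Indeed, for co-located processes it is nonnegative. Otherwise it is a sum of two terms $\pm1$, each of which becomes zero beyond some threshold. Therefore $\int_0^\infty\Pi(u^\theta)\,d\theta=\Pi(v)<0$, and some $u^\theta$ is beneficial. □

**Finding a plan.** Minimizing $\Pi$ over fractional plans is a linear program, and there are at most $|X|$ nonzero threshold plans $u^\theta$. A node can thus find a beneficial plan in polynomial time from its view.

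**Executing a plan.** Node $c$ splits the plan into the steps $u'$ toward $c$ and the steps $u''$ away from $c$. Neither part contains a swap, and Eq. 4 gives

$$\Delta_e(u)=\Delta_e(u')+\Delta_e(u''). \qquad \text{Eq. 6}$$

If only one part is nonzero, as always happens for $r=0$, that part is executed. Otherwise a fair coin selects the part to execute. Plans are executed one at a time.

## V. CONVERGENCE, PRICE AND OPTIMALITY

### A. Convergence

**Lemma 2.** *Suppose that $w^\circ$ satisfies Eq. 3 on all pairs containing a real process hosted in $B(c,r)$. Then every beneficial plan $u$ of node $c$ has $\sum_e w^\circ_e\Delta_e(u)<0$. If $F$ is optimal for $w^\circ$, then $c$ has no beneficial plan.*

**Proof.** On these pairs, Eq. 3 gives $\gamma w^\circ_e\Delta_e\le w_e\pi(\Delta_e)$ for either sign of $\Delta_e$. On all other pairs $\Delta_e=0$. Summing proves the first claim. By Eq. 6, one of the two parts of $u$ would then lower $comm_{w^\circ}$, which proves the second. □

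**Theorem 1.** *$\mathrm{DRA}_r$ is $r$-local and $\gamma$-tolerant. If the volumes vary arbitrarily while one fixed $w^\circ$ remains nominal, then the expected number of executed plans is finite.*

**Proof.** Locality holds by construction, and tolerance follows from Lemma 2. There are finitely many assignments and plans. So there is an $\varepsilon>0$ such that $\sum_e w^\circ_e\Delta_e(u)\le-2\varepsilon$ whenever this sum is negative. By Lemma 2 and Eq. 6, each execution lowers $comm_{w^\circ}$ by at least $\varepsilon$ in conditional expectation. The expected number of executions is therefore at most the initial nominal cost divided by $\varepsilon$. □

### B. The Exact Price

We compare a stable assignment with an optimal one by combining many non-beneficial plans. A *test* is a set of ordered pairs $(x,z)$ of distinct nodes whose first entries all lie in one ball of radius $r$. It instructs each process with host $x$ and optimal location $z$ to step toward $z$.

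**Lemma 3.** *Suppose that a family of tests with nonnegative weights has the following properties.*

*(a) Let $y\ne x$ lie on the path from $x$ to $z$, possibly with $y=z$. The weight of the tests containing $(x,z)$ but not $(y,z)$, minus $\gamma$ times the weight of those containing $(y,z)$ but not $(x,z)$, is at least $h(x,y)$.*

*(b) For every $x$ and all adjacent $z,z'$, the tests containing exactly one of $(x,z)$ and $(x,z')$ have total weight at most $L$.*

*Then the price of $\mathrm{DRA}_r$ is at most $\gamma L$.*

**Proof.** Let $F$ be stable and $F^*$ optimal. Call $(F_i,F_i^*)$ the *type* of $p_i$. A virtual process has a type $(x,x)$, which lies in no test, so every test defines a plan. Let $J(x,z;y,z')$ be the weighted sum over all tests of $\pi(\Delta_e)$, for a pair $e$ of types $(x,z)$ and $(y,z')$.

We claim that $J(x,z;y,z)\le-h(x,y)$. If $x=y$, both sides are zero. If one of $x,y$ lies on the path from the other to $z$, the claim is (a). Otherwise every step toward $z$ is also a step toward the partner. By (a) with $y=z$, the tests containing $(x,z)$ weigh at least $h(x,z)$, and likewise for $(y,z)$. So $J\le-h(x,z)-h(y,z)\le-h(x,y)$.

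Now replace the optimal location of the second process by an adjacent node. A test containing both the old and the new type moves that process across the same link. A test containing exactly one of them changes $\Delta_e$ by one, and hence $\pi(\Delta_e)$ by at most $\gamma$. Applying (b) along the path from $z$ to $z'$ gives

$$J(x,z;y,z')\le-h(x,y)+\gamma L\,h(z,z').$$

Multiply by $w_e$ and sum over all pairs. The left side becomes a nonnegative combination of values of $\Pi$, so it is nonnegative by stability. Hence $comm_w(F)\le\gamma L\,comm_w(F^*)$. □

For a link $a=(s,d)$, the *cone* $C_k(a)$ is the set of nodes behind $a$ within distance $k-1$ of $s$. The *height* $H(a)$ is the largest distance from $s$ to a node ahead of $a$. Heights strictly decrease along a directed path.

**Lemma 4.** *If every cone $C_k(a)$ lies in a ball of radius $r$, then the price of $\mathrm{DRA}_r$ is at most $R_k(D)$.*

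**Proof.** Put $L=R_k(D)/\gamma$, and write $D=(Q-1)k+t$ with $1\le t\le k$. Let $m_0=1$, and let $m_q=(1+\gamma+\dots+\gamma^{q-1})/q$ for $q\ge1$. This sequence is nondecreasing, and

$$DL=tQ\,m_Q+(k-t)(Q-1)\,m_{Q-1}.$$

The two coefficients sum to $D$, so $L\ge m_{Q-1}\ge1$. With $\eta=(L-m_{Q-1})/t\ge0$, the identity becomes

$$QL+(Q-1)(k-t)\eta=Q\,m_Q. \qquad \text{Eq. 7}$$

*The tests.* Call a link $a$ *high* if $H(a)>(Q-1)k$, and *low* otherwise. For $1\le j\le H(a)$ define

$$\mu_a(j)=\begin{cases}m_{\lceil H(a)/k\rceil}&a\text{ low and }j\equiv1,\\ L&a\text{ high and }j\equiv1,\\ \eta&a\text{ high and }H(a)-j+1\equiv\text{one of }t+1,\dots,k,\\ 0&\text{otherwise,}\end{cases}$$

with congruences modulo $k$. The cases do not overlap, because the height of a high link is congruent to one of $1,\dots,t$.

For $z$ ahead of $a=(s,d)$, let $\lambda_a(z)=\sum_{j=1}^{h(s,z)}\mu_a(j)$. For $z$ behind $a$, let $\lambda_a(z)=0$. (When $k=1$, the first formula is simply $m_{H(a)}h(s,z)$.) For each link $a$ and each $\theta>0$, take the test

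$$\{(x,z):x\in C_k(a),\ \lambda_a(z)>\theta\}$$

with weight $d\theta$. Only finitely many distinct tests arise. The pair $(x,z)$ occurs only in tests of the first $k$ links from $x$ toward $z$.

*Property (a).* Number the links from $x$ to $z$ backwards as $a_1,\dots,a_n$, so that $a_1$ enters $z$. Write $\lambda_i=\lambda_{a_i}(z)$, with $\lambda_i=0$ for $i\le0$. We claim that

$$\lambda_i\ge1+\gamma\lambda_{i-k}\qquad(1\le i\le n). \qquad \text{Eq. 8}$$

Let $q=\lceil i/k\rceil$ and $p=\lceil H(a_i)/k\rceil\ge q$. If $q=1$, the claim follows from $\mu_{a_i}(1)\ge1$. Otherwise $H(a_{i-k})\le(p-1)k$, so $a_{i-k}$ is low and $\lambda_{i-k}\le(q-1)m_{p-1}$.

We also have $\lambda_i\ge f(q)$, where $f(q)=qm_p$ if $a_i$ is low, and $f(q)=qL+(q-1)(k-t)\eta$ if it is high. In both cases $f$ is affine, $f(1)\ge1$, and

$$f(p)=p\,m_p=1+\gamma(p-1)m_{p-1}.$$

The high case uses $p=Q$ and Eq. 7. Interpolating between $1$ and $p$ gives $f(q)\ge1+\gamma(q-1)m_{p-1}$, which proves Eq. 8.

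Let $n'=h(y,z)<n$. The pair $(x,z)$ lies in the tests of $a_i$ with $n-k<i\le n$ and $\theta<\lambda_i$. The same holds for $(y,z)$ with $n'$ in place of $n$. If $n-n'\le k$, the quantity in (a) equals

$$\sum_{n'<i\le n}(\lambda_i-\gamma\lambda_{i-k}).$$

If $n-n'>k$, it equals this sum plus $(\gamma-1)\sum_{n'<i\le n-k}\lambda_i$. By Eq. 8 it is at least $n-n'=h(x,y)$ in both cases.

*Property (b).* Assume that $z'$ is farther from $x$ than $z$. Number the links from $x$ to $z'$ forwards as $b_1,\dots,b_n$. The weight to be bounded is

$$\sum_{i=1}^{\min(k,n)}\mu_{b_i}(n-i+1). \qquad \text{Eq. 9}$$

Exactly one index $i_0$ in this range has $n-i_0+1\equiv1$. If $Q=1$, then all links are high and $\eta=0$, so the sum is $L$.

Let $Q\ge2$. The high links form an initial segment of the path with at most $t$ links, and their heights exceed $D/2$. Two distinct links leaving one node have heights summing to at most $D$. Thus, when $b_{i+1}$ is high, it is the highest continuation of $b_i$, and $H(b_i)=H(b_{i+1})+1$. It follows that $H(b_i)-(n-i+1)+1$ has the same value for all high $b_i$.

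If $b_{i_0}$ is high, this common value is congruent to $H(b_{i_0})$, and so to one of $1,\dots,t$. No term $\eta$ occurs, and Eq. 9 equals $L$. If $b_{i_0}$ is low, Eq. 9 is at most $m_{Q-1}+t\eta=L$.

Lemma 3 now gives the bound $\gamma L=R_k(D)$. □

For the lower bounds, a *straight chain* is a sequence of processes that joins two virtual processes, has equal volumes on consecutive pairs, and is laid out in order along the network path between its ends. By the triangle inequality, no assignment serves such a chain more cheaply. So $F$ is optimal for any sum of chains that are straight under $F$.

**Lemma 5.** *On every tree of diameter $D$, the price of $\mathrm{DRA}_r$ is at least $R_{2r+1}(D)$.*

**Proof.** Let $k=2r+1$, and let $v_0,\dots,v_D$ be a longest path. Place a real process $q_i$ on each $v_i$. Let $q_{-1}$ and $q_{D+1}$ be the virtual processes of $v_0$ and $v_D$. For $0\le i\le D+1$, give the pair $e_i=\{q_{i-1},q_i\}$ the volume $\gamma^{\lceil i/k\rceil}$. This assignment costs $D\,R_k(D)$, whereas placing all real processes on $v_D$ costs $D$.

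A ball that meets the path does so in nodes $v_i,\dots,v_j$ with $j+1\le i+k$. Its real processes belong only to $e_i,\dots,e_{j+1}$, whose volumes lie between $w_{e_i}$ and $\gamma w_{e_i}$. Let $w^\circ$ be the straight chain of volume $w_{e_i}$ on $q_{-1},\dots,q_{D+1}$. By Lemma 2, the center of the ball has no beneficial plan. The assignment is therefore stable. □

The same argument applies to the volumes $\gamma^{\sigma\lceil i/k\rceil}$ for every $\sigma\in[0,1]$. The worst case can thus develop from an optimal assignment by an arbitrarily slow drift, during which nothing migrates.

**Theorem 2.** *For every $\gamma\ge1$ and every uncapacitated tree of diameter $D$, the price of DRA with inertia $\gamma$ is exactly*

$$\frac{\gamma+\gamma^2+\dots+\gamma^D}{D}.$$

*The price of $\mathrm{DRA}_r$ lies between $R_{2r+1}(D)$ and $R_{r+1}(D)$. It equals $R_{2r+1}(D)$ if the tree is a path.*

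**Proof.** Lemma 5 gives the lower bounds. For $a=(s,d)$, the cone $C_{r+1}(a)$ lies in $B(s,r)$. On a path, $C_{2r+1}(a)$ consists of at most $2r+1$ consecutive nodes, so it also lies in a ball of radius $r$. Lemma 4 gives the upper bounds. For $r=0$ the bounds coincide. □

The case $\gamma=1$ is the optimality theorem of [1].

### C. The Worst Trees

We next determine how fast the price can grow when the network branches. Recall $\kappa$ from Eq. 2.

**Lemma 6.** *On every tree of diameter $D$, the price of $\mathrm{DRA}_r$ is at most $\gamma^{\kappa D+2}$.*

**Proof.** Let $M=\lceil D/2\rceil$, and root the tree at a node $o$ within distance $M$ of every node. For each link $a=(s,d)$, we partition the nodes behind $a$ into connected *clusters*.

If $o$ is behind $a$, the path from $s$ to $o$ has at most $M$ nodes. Cut it into at most $\lceil M/(2r+1)\rceil$ segments of at most $2r+1$ nodes, and make each a cluster. Whether or not $o$ is behind $a$, the remaining nodes behind $a$ form rooted subtrees with at most $M$ levels each. Cut each subtree into bands of $r+1$ levels, and take the components of the bands as clusters. Every cluster lies in a ball of radius $r$.

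The *rank* of a cluster is the number of clusters on the path from it to $s$, itself included. All ranks are at most

$$K=\left\lceil\frac M{2r+1}\right\rceil+\left\lceil\frac M{r+1}\right\rceil=\left\lceil\frac D{4r+2}\right\rceil+\left\lceil\frac D{2r+2}\right\rceil\le\kappa D+2.$$

For each link $a$ and each of its clusters $U$, take the test $\{(x,z):x\in U,\ z\text{ ahead of }a\}$ with weight $\gamma^{\mathrm{rank}(U)-1}$.

In property (a), each link between $x$ and $y$ contributes at least 1. A link between $y$ and $z$ contributes zero if $x$ and $y$ share one of its clusters. Otherwise the cluster of $x$ has the larger rank, so the contribution is nonnegative. In property (b), only the link between $z$ and $z'$, directed away from $x$, contributes. Its contribution is at most $\gamma^{K-1}$. Lemma 3 bounds the price by $\gamma^K$. □

**Lemma 7.** *For all $\gamma>1$, $r$ and $D$, there is a tree of diameter $D$ on which the price of $\mathrm{DRA}_r$ is at least $\gamma^{\kappa D-1}/D$.*

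**Proof.** Let $\alpha=\gamma^{1/(r+1)}$, $\beta=\gamma^{1/(2r+1)}$ and $M=\lfloor D/2\rfloor$. Choose an integer $g\ge2$ with $1-1/g\ge1/\alpha$. Take a complete $g$-ary tree of height $M$, and extend it upward from its root by a path of $D-M$ links ending at $z$. The diameter is $D$. Number the levels from 0 at the bottom leaves to $D$ at $z$. Give the nodes of level at most $M-2r$ the *multiplier* $\alpha$, and all other nodes the multiplier $\beta\le\alpha$.

Let $F$ place one real process on each node, and let the processes on adjacent nodes communicate. The process on a bottom leaf also communicates with the virtual process there, and we regard this pair as lying below the leaf. Likewise, the process on $z$ forms a pair above $z$ with the virtual process of $z$.

The pairs below the leaves have equal volumes summing to 1. The pair directly above a node has volume equal to the node's multiplier times the total volume directly below the node.

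*Cost.* Placing all real processes on $z$ costs $D$. Under $F$, the links at $z$ alone carry the product of the multipliers of levels $0,\dots,D-1$. At least $D/2-2r$ of these equal $\alpha$. The base-$\gamma$ logarithm of the product is thus at least

$$\frac D{2r+1}+\left(\frac D2-2r\right)\frac r{(r+1)(2r+1)}\ge\kappa D-1.$$

*Stability.* Fix a ball $B=B(c,r)$. Call a pair a *boundary pair* if it lies directly below a node of $B$ but not directly above one. Set $w^\circ=w$ on the boundary pairs. Working upward, let $w^\circ$ directly above each node of $B$ be the sum of $w^\circ$ directly below it. Continue the volume above the top node of $B$ up to the virtual process of $z$. Continue each boundary volume down to the virtual process of a leaf, and set $w^\circ=0$ elsewhere. Then $w^\circ$ is a sum of straight chains, so $F$ is optimal for it.

By Lemma 2, it remains to show that the ratio $w^\circ_e/w_e$ lies in $[1/\gamma,1]$ for the pair $e$ above each $v\in B$. Descend from $v$ by choosing children uniformly at random. By induction from the bottom, the ratio is the expected product of the reciprocal multipliers of the visited nodes in $B$, including $v$. It is therefore at most 1.

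If $B$ has no node of level at most $M-2r$, the descent visits at most $2r+1$ nodes of $B$, each with multiplier $\beta$. The ratio is then at least $1/\gamma$.

Otherwise $B$ lies within the $g$-ary tree. If $v$ is not a proper ancestor of $c$, every step leads away from $c$. The descent visits at most $r+1$ nodes of $B$, so the ratio is at least $\alpha^{-r-1}=1/\gamma$. If $v$ is a proper ancestor of $c$, then with probability $1-1/g$ the first step leads away from $c$, and at most $r$ nodes of $B$ are visited. The ratio is at least $(1-1/g)\alpha^{-r}\ge1/\gamma$. □

**Theorem 3.** *For $\gamma>1$, the supremum of the price of $\mathrm{DRA}_r$ over uncapacitated trees of diameter $D$ lies between $\gamma^{\kappa D-1}/D$ and $\gamma^{\kappa D+2}$. For fixed $\gamma$ and $r$, its $D$-th root tends to $\gamma^\kappa$.*

**Proof.** Combine Lemmas 6 and 7. □

On paths the corresponding limit is $\gamma^{1/(2r+1)}$, which is smaller for every $r\ge1$. Thus the price depends on the diameter alone when $r=0$, but for $r\ge1$ branching can increase it exponentially.

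### D. Optimality

Finally, we show that no other tolerant local rule has a lower price.

**Lemma 8.** *Node $c$ has no beneficial plan at $F$ if and only if there are volumes $w'$ that give $c$ the same view as $w$, and have a nominal traffic for which $F$ is optimal.*

**Proof.** The "if" direction is Lemma 2. For the converse, Lemma 1 gives $\Pi(u)\ge0$ for every fractional plan $u$ of $c$. Observe that

$$\Pi(u)=\max_{w\le\omega\le\gamma w}\ \sum_e\omega_e\Delta_e(u).$$

The sum is continuous, convex in $u$ and linear in $\omega$, and both variables range over compact boxes. Under these conditions the minimax theorem [14] allows the minimum over $u$ and the maximum over $\omega$ to be exchanged. Hence a single $\omega$ with $w\le\omega\le\gamma w$ satisfies $\sum_e\omega_e\Delta_e(u)\ge0$ for all plans of $c$.

Let $A$ be the set of pairs consisting of a real process hosted outside $B(c,r)$ and the virtual process of its host. With $\Omega=\sum_e w_e$, define

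$$w'=w+\Omega\,\mathbf 1_A,\qquad w^\circ=\omega/\gamma+\Omega\,\mathbf 1_A.$$

Node $c$ has the same view under $w'$ as under $w$, and $w^\circ$ is nominal for $w'$.

A super-process migration from a node of $B(c,r)$ is a plan of $c$ and affects no pair in $A$. By the choice of $\omega$, it does not lower $comm_{w^\circ}$. A migration from any other node lengthens a pair in $A$ and shortens none. It therefore adds at least $\Omega$ to the cost, and saves at most $\sum_e\omega_e/\gamma\le\Omega$. So no super-process migration lowers $comm_{w^\circ}$. By Theorem 2 with inertia 1, $F$ is optimal for $w^\circ$. □

**Theorem 4.** *On every uncapacitated tree, an assignment that is stable for $\mathrm{DRA}_r$ is stable for every $r$-local $\gamma$-tolerant rule. Consequently, $\mathrm{DRA}_r$ has the least price among these rules, and the lower bounds of Theorems 2 and 3 hold for all of them.*

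**Proof.** Let $F$ be stable for $\mathrm{DRA}_r$ under $w$, and start another such rule at $F$. Until the first reassignment, each node $c$ sees the same view in every window. By Lemma 8, this view also arises in an instance where tolerance requires $F$ to be stable. Thus $c$ almost surely never acts on this sequence of views. This holds for each of the finitely many nodes, so almost surely there is no first reassignment. By Theorem 1, $\mathrm{DRA}_r$ is itself one of the rules under comparison. □

The inequality of arithmetic and geometric means gives $R_k(D)\ge\gamma^{D/(2k)}$. Together with $R_k(D)\le\gamma^{\lceil D/k\rceil}$, this shows that for fixed $\gamma>1$, a tolerant rule can have a price bounded independently of $D$ exactly when $r+1=\Omega(D)$.

The tolerance assumption is needed. Suppose each pair stores a volume and overwrites it only when the measurement differs from it by more than a factor $\gamma$. DRA without inertia, run on the stored volumes, stops within a factor $\gamma^2$ of the optimum. While Eq. 3 holds for a fixed $w^\circ$, each stored value is overwritten at most once. This rule may, however, migrate out of an optimal assignment because of noise.

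## VI. CONCLUSIONS

On an uncapacitated tree of diameter $D$, the inertia factor replaces DRA's optimality by the exact guarantee $(\gamma+\dots+\gamma^D)/D$. This is the best guarantee available to a 0-local rule that never lets noise $\gamma$ disturb an optimal assignment. A wider view reduces the loss, and $\mathrm{DRA}_r$ attains the least price among tolerant rules for every radius. A closed formula for that price on each individual branching tree, when $r\ge1$, remains open. Hierarchical networks and capacity constraints are not covered by our analysis.
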